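# On the Critical Dimension of Kernel Quantile Regression with the Data Sparsity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The data sparsity constraint bounds the $L_1$ norm of the coefficients in a kernel expansion over the training points. It was designed for regression functions that are sums of a few kernel functions, yet the centers of those functions are not among the training points. We determine what this mismatch costs. For Gaussian and Matérn kernels and bounded tuning parameters, the method attains excess risk of order $1/n$ for such a function if and only if the dimension $p$ is at most four. For $p\ge5$ we find the exact rate under the best tuning. For the Gaussian kernel it is $(\log n/\log\log n)^p/n$, which is also the rate of the squared norm penalty. For the Laplacian kernel it is $n^{-1+(p-4)(p+2)/(3p^2-4)}$, which is polynomially faster than the squared norm penalty. Using $n^{p/4}$ candidate centers restores the rate $1/n$ in every dimension.

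**Keywords:** approximation error, kernel learning, lower bounds, quantile regression, sparsity

## 1. Introduction

A regression method built from local basis functions must decide where to put them. For splines this is the choice of knots. In a Reproducing Kernel Hilbert Space (RKHS) with the squared norm penalty, the representer theorem places one kernel function at each training point, and nothing is lost by this choice. Kernel quantile regression is usually formulated in this way (Takeuchi et al., 2006; Li et al., 2007).

Zhang, Liu and Wu (2016) kept these centers and replaced the squared norm by an $L_1$ bound on the coefficients, which they called the data sparsity constraint. Their simulations show a gain when the true function is close to a short sum of kernel functions. Their asymptotic theory, however, gives both methods the same estimation error bound, of order $n^{-1/2}\log n$. In their Section 3.2 they suggest that the approximation error may be negligible for a sparse truth, since some training points eventually fall near its centers.

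This raises a question. A sum of $m$ kernel functions has finitely many parameters, so one hopes for excess risk of order $1/n$. Can a method that may only use the training points as centers attain this rate?

We show that it can exactly when $p\le4$. The nearest training points lie at distance about $h=n^{-1/p}$ from a true center. A convex combination of them reproduces that center with $L_2$ error of order $h^2$, at no extra $L_1$ cost. This is within the noise level $n^{-1/2}$ when $p\le4$. For $p\ge5$, a better approximation requires a larger $L_1$ budget, and the estimator spends part of that budget on noise. We compute both effects and obtain matching upper and lower bounds. We also prove lower bounds for the squared norm method. For Matérn kernels, data sparsity is polynomially better in every dimension. For the Gaussian kernel, it is better in order if and only if $p\le4$.

In the learning theory literature, upper bounds for $L_1$ coefficient regularization have been obtained under smoothness conditions (Shi et al., 2011, 2019). Sparse targets have mainly been studied with freely chosen centers. Tang et al. (2015) and Butucea et al. (2022) proved prediction bounds of order $m\log n/n$ for least squares with separated univariate centers, and Guntuboyina et al. (2020) proved nearly parametric bounds for trend filtering. Bhaskar et al. (2013) and Duval and Peyré (2015) studied fine regular grids in one dimension. Lower bounds for the lasso that hold for every tuning are known for specially constructed designs (Dalalyan et al., 2017). To our knowledge, neither the critical dimension nor the rates above it have appeared before.

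Three known ideas enter our proofs. These are the dual certificates of super-resolution (Candès and Fernandez-Granda, 2013), local polynomial reproduction (Wendland, 2005; Shi et al., 2011), and the comparison of a constrained estimator's fit with a localized empirical process (Chatterjee, 2014).

Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Methodology

We observe independent copies $(x_i,y_i)$, $i=1,\ldots,n$, of $(X,Y)$, where $Y=f_0(X)+\varepsilon$ and $X\in D=[0,1]^p$. Fix $\tau\in(0,1)$, and let $\rho_\tau(u)=u(\tau-1\{u\le0\})$ be the check loss.

**Assumption A:** $X$ has a density $\pi$ that is bounded away from zero and infinity on $D$. Moreover, $P(\varepsilon\le0\mid X)=\tau$. Uniformly in $X$, the conditional density of $\varepsilon$ is bounded above, and is bounded away from zero on a fixed neighborhood of $0$.

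**Assumption B:** The kernel is $K(x,x')=k(x-x')$ with $k(0)=1$. It is either the Gaussian kernel $k(x)=\exp\{-|x|^2/(2\sigma^2)\}$, or a Matérn kernel with Fourier transform
$$\hat k(\omega)\propto(\kappa^2+|\omega|^2)^{-\beta/2},\qquad \beta\ge p+1,\qquad \gamma:=\beta-p/2>2.$$

The Laplacian kernel $e^{-\kappa|x|}$ has $\beta=p+1$ and is covered for $p\ge3$. Matérn kernels of smoothness $3/2$ or more are covered for all $p$. We write $\mathcal H$ for the RKHS on $D$.

**Assumption C:** $f_0=b_0+\sum_{l=1}^m a_lK(z_l,\cdot)$, where $m\ge1$, the $a_l$ are nonzero, and the $z_l$ are distinct interior points of $D$.

No separation or sign condition is imposed. Put $s_0=|b_0|+\sum_l|a_l|$, and fix an arbitrary $S>s_0$. Both methods solve
$$\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\rho_\tau\{y_i-f(x_i)\}.\tag{1}$$
The data sparsity estimator $\hat f_{n,s}$ uses the class
$$\mathcal F_n(s)=\Big\{b+\sum_{i=1}^n\alpha_iK(x_i,\cdot):\ |b|+\sum_{i=1}^n|\alpha_i|\le s\Big\},\tag{2}$$
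and the squared norm estimator $\tilde f_{n,s}$ uses
$$\tilde{\mathcal F}(s)=\{b+f':\ f'\in\mathcal H,\ b^2+\|f'\|_{\mathcal H}^2\le s^2\}.\tag{3}$$
These are problems (5) and (6) of Zhang et al. (2016). Our statements apply to every minimizer. We measure performance by the excess risk
$$e(f)=E\big[\rho_\tau\{Y-f(X)\}-\rho_\tau\{Y-f_0(X)\}\big].$$

We say that a bound holds *with high probability* if, for each $\delta>0$, its constants can be chosen so that it has probability at least $1-\delta$ for all large $n$. The symbols $\gtrsim_P$ and $\asymp_P$ denote one-sided and two-sided bounds in this sense. Throughout, $h=n^{-1/p}$.

## 3. Statistical Theory

We first give a general upper bound. We then compute the approximation error, find the exact rates for $p\ge5$, and compare the two methods.

### 3.1 The Parametric Rate

**Theorem 1** *Under Assumptions A–C, for any deterministic $\Delta=\Delta(n)\in[0,S-s_0]$,*
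$$e(\hat f_{n,s_0+\Delta})=O_P\big(n^{-1}+n^{-4/p}+\Delta n^{-1/2}\big).$$
*In particular, the excess risk is $O_P(1/n)$ when $p\le4$ and $\Delta=O(n^{-1/2})$.*

The term $n^{-4/p}$ comes entirely from the supply of centers.

**Corollary 2** *Replace the centers in (2) by at least $n^{p/4}$ independent draws of $X$, or let them range over all of $D$. Then the estimator with $s=s_0$ has excess risk $O_P(1/n)$ for every $p$.*

### 3.2 The Approximation Error

In our setting, the approximation error of Zhang et al. (2016) is $d_{n,s}=\inf_{f\in\mathcal F_n(s)}e(f)$.

**Theorem 3** *Under Assumptions A–C, $d_{n,s_0}\asymp_Pn^{-4/p}$. For a Matérn kernel, uniformly in $0\le\Delta\le S-s_0$,*
$$d_{n,s_0+\Delta}\asymp_P\Gamma_n(\Delta)^2,\qquad\text{where }\ \Gamma_n(\Delta)=h^\gamma(\Delta+h^2)^{1-\gamma/2}.$$

Thus the natural choice $s=s_0$ has excess risk of exact order $n^{-4/p}$ when $p\ge4$. For $p>8$ this is even slower than $n^{-1/2}\log n$.

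### 3.3 Exact Rates above Dimension Four

The next theorem is our main result. Its lower bound holds simultaneously for all $s\le S$, so it covers every data-driven choice in this range.

**Theorem 4** *Suppose Assumptions A–C hold and $p\ge5$. Then*
$$\inf_{0\le s\le S}e(\hat f_{n,s})\asymp_P\frac{N_n}{n},$$
*where $N_n=(\log n/\log\log n)^p$ for the Gaussian kernel, and*
$$N_n=n^\vartheta,\qquad\vartheta=\frac{(p-4)\gamma}{2\{(\gamma-2)(\gamma+p)+p\}},$$
*for a Matérn kernel. The rate is attained by any fixed $s\in(s_0,S]$ in the Gaussian case, and by $s=s_0+n^{-1/2}N_n^{1+\gamma/p}$ in the Matérn case.*

**Remark 5** *For a Matérn kernel, an extra budget $\Delta$ can pay for fitting noise in about $(\Delta\sqrt n)^{p/(\gamma+p)}$ directions. The exponent $\vartheta$ balances this against Theorem 3. For the Gaussian kernel the argument is different. We show that any accurate fit can release some of its budget with almost no change in its values, and that the released amount pays for order $N_n$ noise directions.*

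### 3.4 Comparison with the Squared Norm Penalty

**Theorem 6** *Suppose Assumptions A–C hold. For every $p$,*
$$\inf_{0\le s\le S}e(\tilde f_{n,s})\asymp_P\frac1n\Big(\frac{\log n}{\log\log n}\Big)^p$$
*for the Gaussian kernel, and $\inf_{0\le s\le S}e(\tilde f_{n,s})\gtrsim_Pn^{-1+p/(2\beta)}$ for a Matérn kernel.*

Related lower bounds for least squares use the explicit form of the ridge estimator (Li et al., 2023), which is unavailable for the check loss.

The inequality $\vartheta<p/(2\beta)$ reduces to $p^2(\gamma-2)+8\gamma^2>0$. Hence data sparsity has a polynomial advantage for every Matérn kernel in Assumption B. For the Gaussian kernel, its advantage in order disappears at $p=5$.

### 3.5 An Illustrative Example

For the Laplacian kernel, $\vartheta=(p-4)(p+2)/(3p^2-4)$. Table 1 lists the resulting rates.

| $p$ | 3 | 4 | 5 | 6 | 10 | limit |
|---|---|---|---|---|---|---|
| Free centers | 1 | 1 | 1 | 1 | 1 | 1 |
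| Data sparsity, best $s$ | 1 | 1 | 64/71 | 11/13 | 28/37 | 2/3 |
| Data sparsity, $s=s_0$ | 1 | 1 | 4/5 | 2/3 | 2/5 | 0 |
| Squared norm, at most | 5/8 | 3/5 | 7/12 | 4/7 | 6/11 | 1/2 |

Table 1: Exponents $a$ in the excess risk $n^{-a}$ for the Laplacian kernel. An entry 1 means $O_P(1/n)$.

## 4. Discussion

Placing the centers at the training points costs nothing under the squared norm penalty. Under the data sparsity constraint with a sparse truth, it preserves the parametric rate only up to dimension four. By Corollary 2, unlabeled predictors are enough to remove the loss.

Our results concern a fixed kernel and a fixed $f_0$. The constants come partly from a compactness argument, so we do not track their dependence on $m$ or on the distances between the centers. The upper bounds use oracle tuning, and the lower bounds do not cover budgets that diverge with $n$. The Laplacian kernel with $p\le2$ is also outside our assumptions. It would be useful to know whether a criterion such as GACV attains the rates in Theorem 4.

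## Appendix A. Proof of Theorem 1 and Corollary 2

We first introduce some notation. Constants $c,C>0$ may depend on the model and on $S$, but not on $n$. We write $\|\cdot\|$ for the norm of $L_2(D)$ and $\|\cdot\|_n$ for the empirical $L_2$ norm. For a signed measure $\mu$ on $D$, let $\|\mu\|_1$ be its total variation and let $K\mu=k*\mu$. A function on $D$ is identified with the measure having that density. Put
$$\mu_0=\sum_la_l\delta_{z_l},\qquad Z=\{z_1,\ldots,z_m\},\qquad q(x)=\min_l|x-z_l|^2.$$

Let $L_n(g)=n^{-1}\sum_i[\rho_\tau\{\varepsilon_i-g(x_i)\}-\rho_\tau(\varepsilon_i)]$. Its population version is $L(g)=e(f_0+g)$. Assumption A gives
$$0\le L(g)\le C\|g\|^2,\qquad\text{and}\qquad L(g)\ge c\|g\|^2\ \text{ if }\|g\|_\infty\le2S.\tag{4}$$
Put $\xi_i=\tau-1\{\varepsilon_i\le0\}$. Integrating the derivative of the check loss gives
$$L_n(g+v)-L_n(g)\le-\frac1n\sum_i\xi_iv(x_i)+\frac1n\sum_i|v(x_i)|\,1\{|\varepsilon_i|\le|g(x_i)|+|v(x_i)|\}.\tag{5}$$
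Given all the pairs $(x_i,\xi_i)$, the $\varepsilon_i$ are independent with uniformly bounded densities.

We use the standard kernel estimates for Fourier multipliers (Stein, 1993, Chapter VI). A Matérn kernel satisfies
$$\hat k(\omega)\le C(1+|\omega|)^{-\beta},\qquad|\partial^\iota k(x)|\le C_\iota|x|^{\beta-p-|\iota|}\quad(|\iota|>\beta-p).\tag{6}$$
Its convolution inverse is a distribution that is smooth and rapidly decreasing away from the origin. The Gaussian kernel satisfies (6) for every $\beta$, and for it we set $\beta=p+3$ and $\gamma=\beta-p/2$. In both cases $\gamma>\max(2,p/2)$. Fix an integer $M\ge\beta+3$, and let $\Pi$ be the polynomials of degree less than $M$.

We need three lemmas. For $\phi\in C^2(D)$, with $z=z(x)$ a nearest point of $Z$, define
$$\|\phi\|_*=\max_l\{|\phi(z_l)|+|\nabla\phi(z_l)|\}+\sup_{x\in D\setminus Z}\frac{|\phi(x)-\phi(z)-\nabla\phi(z)^T(x-z)|}{q(x)}.$$
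Note that $\|\phi\|_*\le C\|\phi\|_{C^2}$.

**Lemma 7** *Let $f=b+K\mu$, where $|b|+\|\mu\|_1\le s_0+\Delta$, $\Delta\ge0$ and $\|f-f_0\|\le r$. Put $\nu=\mu-\mu_0$. Then*
$$B:=|b-b_0|+\int q\,d|\mu|+\sup_{\|\phi\|_*\le1}\Big|\int\phi\,d\nu\Big|\le C(\Delta+r).$$
*For the Gaussian kernel, also $B\le C(\int q\,d|\mu|+r)$.*

**Proof of Lemma 7:** Call a smooth function $\eta$ admissible if $|\eta|\le1$ and $\eta(z_l)=\operatorname{sign}(a_l)$ for all $l$. Every such function satisfies
$$\int(1-|\eta|)\,d|\mu|+\int\eta\,d\nu\le\|\mu\|_1-\|\mu_0\|_1\le\Delta+|b-b_0|.\tag{7}$$
Take smooth functions $\chi_l$ with disjoint supports, with $\chi_l=1$ near $z_l$. The difference between $\phi$ and $\sum_l\chi_l\{\phi(z_l)+\nabla\phi(z_l)^T(x-z_l)\}$ is at most $C\|\phi\|_*q$. Hence
$$B\le C\Big\{|b-b_0|+\int q\,d|\mu|+\sum_l\Big|\int\chi_l\,d\nu\Big|+\sum_l\Big|\int\chi_l(x)(x-z_l)\,d\nu\Big|\Big\}.\tag{8}$$

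Suppose that $(\Delta+r)/B\to0$ along some sequence. Along a subsequence, $(b-b_0)/B\to b'$, and $\nu/B$ converges weak-$*$ in the dual of $C^2$ to a distribution $u$ supported in $D$. Since $\int q\,d|\nu|\le B$, this distribution is a measure away from $Z$. Since $r/B\to0$, we have $b'+k*u=0$ in the interior of $D$. We claim that $b'=0$ and $u=0$.

For the Gaussian kernel, $k*u$ is analytic and vanishes at infinity. Thus $b'=0$ and $\hat k\hat u=0$, which proves the claim.

For a Matérn kernel, applying the convolution inverse shows that $u$ is smooth in the interior of $D$. So $u$ is a finite measure with no atom in $Z$. By (7), $\int\eta\,du\le|b'|$ for every admissible $\eta$. Taking the supremum gives
$$\|u\|_1\le|b'|=\Big|\int k(z_1-x)\,du(x)\Big|.$$
Since $0<k<1$ away from the origin, this forces $u=0$ and $b'=0$.

Now use (7) with an admissible $\eta$ such that $1-|\eta|\ge cq$. It gives $\int q\,d|\mu|=o(B)$. Then (8) gives $B=o(B)$, a contradiction.

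For the Gaussian kernel the claim used only $r/B\to0$. So (8) also rules out $(\int q\,d|\mu|+r)/B\to0$. □

**Lemma 8** *(a) With probability tending to one, for every measure $w$ on $D$ there is a measure $w'$ on the training points with $\|w'\|_1\le2\|w\|_1$ and $\|K(w-w')\|\le n^{-1/2}\|w\|_1$.*

*(b) With high probability, for every $\Delta\in[0,S]$ there is $f\in\mathcal F_n(s_0+\Delta)$ with $\|f-f_0\|\le C\Gamma_n(\Delta)$.*

**Proof of Lemma 8:** Call a cube $I$ full if each of its $J^p$ equal subcubes contains a training point. By Markov's inequality for polynomials, we can fix an even $J$ such that $\sup_I|P|\le2\max_{x_i\in I}|P(x_i)|$ for all full $I$ and all $P\in\Pi$. By the Hahn–Banach theorem, a functional on $(\Pi,\sup_I|\cdot|)$ is then represented by a measure on the training points in $I$, with at most twice its norm.

Since $2<\gamma<M$, Plancherel's theorem and (6) give
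$$|\hat\nu(\omega)|\le A\min\{(t|\omega|)^2,(t|\omega|)^M\}\ \text{ for all }\omega\quad\Longrightarrow\quad\|K\nu\|\le CAt^\gamma.\tag{9}$$

For (a), partition $D$ into cubes of side $t\asymp(\log n/n)^{1/p}$, with a constant so large that all are full with probability tending to one. On each cube $I$, replace $w$ by a measure on the training points with the same action on $\Pi$. The difference satisfies (9) with $A=C|w|(I)$. Sum over the cubes and note that $t^\gamma=o(n^{-1/2})$.

For (b), let $I_l(t)$ be the cube of side $t$ centered at $z_l$. Consider the sides $t=2^jAh\le t_0$, $j\ge0$, where $t_0$ is a small constant. Some such cube fails to be full with probability at most $C\sum_j\exp\{-c(2^jA)^p\}$, which is small for large $A$. Suppose all are full.

The smallest cube has a training point in each orthant around $z_l$. Therefore $z_l$ is the barycenter of a probability measure $\mu_l$ on these points. The measure $\nu_l=\mu_l-\delta_{z_l}$ annihilates affine functions, so $|\hat\nu_l(\omega)|\le Ch^2|\omega|^2$ and $\|K\nu_l\|\le Ch^2$. Thus $b_0+\sum_la_lK\mu_l$ proves (b) when $\Delta\le C_1h^2$, for any fixed $C_1$.

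On $\Pi$ with the supremum norm over $I_l(t)$, the functional $\nu_l$ has norm at most $Ch^2/t^2$. Represent it by a measure $\mu_l'$ on the training points of that cube. Then $\nu_l-\mu_l'$ satisfies the hypothesis of (9) with constant $Ch^2/t^2$. For $t|\omega|\ge1$ this follows by bounding the two transforms separately. For $t|\omega|\le1$ it follows by Taylor expansion to order $M$.

If $\Delta>C_1h^2$ with $C_1$ large, we can choose an available side $t\asymp h/\sqrt\Delta$ such that $\sum_l|a_l|\|\mu_l'\|_1\le\Delta$. The function $b_0+\sum_la_lK(\mu_l-\mu_l')$ is then feasible, and its error is at most $Ch^2t^{\gamma-2}\le C\Gamma_n(\Delta)$. □

Let $\mathcal G(\Delta,r)$ be the set of differences $f-f_0$ with $f$ as in Lemma 7. It allows arbitrary centers, so it does not depend on the sample. Define
$$U(\Delta,r)=\sup\{|L_n(g)-L(g)|:\ g\in\mathcal G(\Delta,r)\cup2\mathcal G(\Delta,r)\}.$$

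**Lemma 9** *Let $0\le\Delta\le2S$.*

*(a) We have $EU(\Delta,r)\le C(\Delta+r)n^{-1/2}$.*

*(b) For a Matérn kernel with $p\ge5$ and $0<r\le\Delta$,*
$$EU(\Delta,r)\le Cn^{-1/2}\big\{r(\Delta/r)^{p/(2\beta)}+\Delta n^{-(\gamma-2)/p}\log n\big\}.$$

*(c) For the Gaussian kernel and any $p$, $EU(\Delta,r)\le Cr(N_n/n)^{1/2}+C/n$, where $N_n=(\log n/\log\log n)^p$. This remains true with $\mathcal G(\Delta,r)$ replaced by $\{f-f_0:f\in\tilde{\mathcal F}(S),\ \|f-f_0\|\le r\}$.*

**Proof of Lemma 9:** Let $\zeta_i$ be independent Rademacher variables, and put $W(g)=n^{-1/2}\sum_i\zeta_ig(x_i)$. By symmetrization and contraction (Ledoux and Talagrand, 1991), $EU\le Cn^{-1/2}E\sup_{\mathcal G}|W(g)|$.

We use the piecewise polynomial orthonormal basis of $L_2(D)$, constructed as in Alpert (1993). It consists of a basis of $\Pi$ and sets $\Psi_j$, $j\ge0$, with a fixed number of functions on each dyadic cube of side $2^{-j}$. Each $\psi\in\Psi_j$ is a rescaled translate of one of finitely many functions. It is supported in its cube, orthogonal to $\Pi$, and bounded by $C2^{jp/2}$. Expansions of continuous functions converge uniformly. Let $x_\psi$ be the center of the cube, and put $q_\psi=q(x_\psi)+4^{-j}$.

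The first step is to show that, for $g\in\mathcal G(\Delta,r)$,
$$\sum_{\psi\in\Psi_j}q_\psi|\langle g,\psi\rangle|\le C(\Delta+r)2^{-j\gamma}.\tag{10}$$
For $|\iota|\le2$ we have
$$|\partial^\iota K\psi(x)|\le C2^{j(|\iota|-\gamma)}(1+2^j|x-x_\psi|)^{-p-3}.$$
Near the cube, this follows by rescaling $\int|\omega|^{|\iota|-\beta}|\hat\psi(\omega)|\,d\omega$. That integral is finite because $\gamma>2$ and $\hat\psi$ vanishes to order $M$ at zero. Away from the cube, it follows from orthogonality to $\Pi$, Taylor's formula and (6).

The left side of (10) equals $\int\phi\,d\nu$, where $\phi=\sum_\psi\pm q_\psi K\psi$ for suitable signs. Since $q_\psi\le C\{q(x)+4^{-j}\}(1+2^j|x-x_\psi|)^2$, we obtain
$$|\partial^\iota\phi(x)|\le C2^{j(|\iota|-\gamma)}\{q(x)+4^{-j}\},\qquad|\iota|\le2.$$
This implies $\|\phi\|_*\le C2^{-j\gamma}$. Indeed, when $q(x)\le4^{-j}$ we bound the Taylor remainder by the second derivatives, and otherwise we bound its three terms separately. Lemma 7 now gives (10).

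The second step is to sum over the levels. The component in $\Pi$ contributes at most $Cr$. Put $T_j=E\sup_{\mathcal G}\sum_{\Psi_j}|W(\psi)\langle g,\psi\rangle|$. For fixed $t\ge2$, Rosenthal's inequality and comparison with an integral give
$$\{E|W(\psi)|^t\}^{1/t}\le C(1+2^{jp}/n)^{1/2-1/t},\qquad\sum_{\Psi_j}q_\psi^{-t}\le C(j+1)2^{j\max(p,2t)}.$$
The factor $j+1$ can be omitted when $2t<p$. Bounding $\max_\psi|W(\psi)|/q_\psi$ by an $\ell_t$ norm, we get from (10)
$$T_j\le C(\Delta+r)2^{-j\gamma}(1+2^{jp}/n)^{1/2-1/t}\Big(\sum_{\Psi_j}q_\psi^{-t}\Big)^{1/t}.\tag{11}$$
With $t=2$ this is summable, because $\gamma>\max(2,p/2)$. This proves (a).

For (b), use (11) with $t=p/2$ on the levels with $2^{jp}>n$. Their total is at most $C\Delta n^{-(\gamma-2)/p}\log n$. On the other levels we use both the Cauchy–Schwarz inequality and the Hölder bound
$$\sum|W(\psi)\langle g,\psi\rangle|\le\Big(\sum\frac{W(\psi)^4}{q_\psi^2}\Big)^{1/4}\Big(\sum q_\psi|\langle g,\psi\rangle|\Big)^{1/2}\Big(\sum\langle g,\psi\rangle^2\Big)^{1/4}.$$
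As $p\ge5$, we have $\sum q_\psi^{-2}\le C2^{jp}$. Hence
$$T_j\le C2^{jp/2}\min\{r,(r\Delta2^{-j\beta})^{1/2}\}.$$
Since $\beta>p$, these terms sum to at most $Cr(\Delta/r)^{p/(2\beta)}$.

For (c), the functions $e_\iota(x)=x^\iota k(x)/(\iota!\,\sigma^{2|\iota|})^{1/2}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). On $D$ they satisfy $\sum_{|\iota|=j}e_\iota^2\le(p/\sigma^2)^j/j!$. Every function in either class is therefore uniformly within $1/n$ of the span of the constants and the $e_\iota$ with $|\iota|\le C\log n/\log\log n$. This space has dimension at most $CN_n$. Thus $E\sup|W(g)|\le C(r+1/n)N_n^{1/2}+n^{-1/2}$. □

**Proof of Theorem 1:** Suppose that $f_0+g_1$ is feasible, with $\|g_1\|\le r_0\le R$. If a minimizer $f_0+\hat g$ has $\|\hat g\|>R$, then the segment from $g_1$ to $\hat g$ contains a point $g$ with $\|g\|=R$. By convexity, $L_n(g)\le L_n(g_1)$. Then (4) implies
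$$cR^2\le Cr_0^2+2U(\Delta,R).\tag{12}$$
By Lemma 8(b) we may take $r_0=Ch^2$. Let $R=A(n^{-1}+h^4+\Delta n^{-1/2})^{1/2}$ with $A\ge1$. Lemma 9(a) gives $EU\le CR^2/A$. By Markov's inequality, (12) has arbitrarily small probability when $A$ is large. ■

**Proof of Corollary 2:** Lemma 9(a) covers arbitrary centers. With at least $n^{p/4}$ random centers, Lemma 8(b) gives $r_0\le Cn^{-1/2}$. With free centers, $r_0=0$. Apply (12) with $R=An^{-1/2}$. ■

## Appendix B. Proof of Theorem 3

The upper bounds follow from Lemma 8(b) and (4). For the lower bounds, let $f=b+K\mu\in\mathcal F_n(s_0+\Delta)$ and $r=\|f-f_0\|$. We may assume that $r$ is small.

The function $f_0$ is not constant on $D$, by the analyticity or smoothness argument in Lemma 7. Hence $\|\mu\|_1\ge c$. A union bound shows that, with high probability,
$$q(x_i)\ge c_0^2h^2\quad\text{for all }i.\tag{13}$$
For $\Delta=0$, Lemma 7 now gives $ch^2\le\int q\,d|\mu|\le Cr$. This proves the first assertion.

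Now consider a Matérn kernel. Choose a smooth $\phi$ supported in the unit ball, with $\phi(0)=1$, $\int\phi=0$ and $1-|\phi(x)|\ge c\min(|x|^2,1)$. For small $t$, the function
$$\eta_t(x)=\sum_l\operatorname{sign}(a_l)\,\phi\{(x-z_l)/t\}$$
is admissible. Let $w_t$ be the Schwartz function on $\mathbb R^p$ with $k*w_t=\eta_t$. Plancherel's theorem and the decay of the convolution inverse give
$$\int_{\mathbb R^p}w_t=0,\qquad\|w_t\|_{L_2(\mathbb R^p)}\le Ct^{-\gamma},\qquad|w_t(x)|\le Ct^p(1+|x|)^{-p-1}\quad(x\notin D).\tag{14}$$
Lemma 7 gives $|\hat\nu(\omega)|\le C(\Delta+r)(1+|\omega|^2)$. Thus $|b-b_0|+\|K\nu\|_{L_2(\mathbb R^p)}\le C(\Delta+r)$. Integrating separately over $D$ and its complement,
$$\Big|\int\eta_t\,d\nu\Big|=\Big|\int_{\mathbb R^p}w_t\,(b-b_0+K\nu)\Big|\le Ct^{-\gamma}r+Ct^p\Delta.\tag{15}$$

Take $t=c_1h(\Delta+h^2)^{-1/2}$, with $c_1$ small. If $t\ge c_0h$, then (7), (13) and (15) yield
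$$c\,c_0^2c_1^{-2}(\Delta+h^2)\le C(\Delta+t^{-\gamma}r).$$
For sufficiently small $c_1$, it follows that $r\ge ct^\gamma(\Delta+h^2)$.

If $t<c_0h$, then $\eta_t$ vanishes at every training point, so the left side of (15) is $\sum_l|a_l|$. For large $n$ this gives $r\ge ct^\gamma$. As $\Delta$ is bounded, both cases give $r\ge c\Gamma_n(\Delta)$. ■

## Appendix C. Proof of Theorem 4

We first construct a function that fits the noise. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\varphi\mapsto K(\pi\varphi)$ on $L_2(\pi)$.

**Lemma 10** *(a) For $N\ge2$, we have $\lambda_N\ge cN^{-\beta/p}$ for a Matérn kernel, and $\lambda_N\ge\exp(-CN^{1/p}\log N)$ for the Gaussian kernel.*

*(b) There is $\theta_0>0$ with the following property. For each $N$ there is a function $u=Kw$, determined by the pairs $(x_i,\xi_i)$, with $\int w=\int f_0w=0$. Put $r=(N/n)^{1/2}$. For each $\theta\in(0,\theta_0]$, with probability at least $1-C/N-4N/(n\lambda_{N+2})$,*
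$$\|u\|+\|u\|_n\le Cr,\quad\|w\|\le\frac{Cr}{\lambda_{N+2}},\quad\frac1n\sum_i\xi_iu(x_i)\ge cr^2,\quad L_n(\theta u)\le-c\theta r^2.$$

**Proof of Lemma 10:** By the min-max principle, $\lambda_N\ge c\min_{f\in V\setminus\{0\}}\|f\|^2/\|f\|_{\mathcal H}^2$ for any $N$-dimensional $V\subset\mathcal H$.

For a Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\beta/2}(D)$. Take $N$ disjoint translates of a smooth bump of width comparable to $N^{-1/p}$. Their span satisfies $\|f\|_{\mathcal H}^2\le CN^{\beta/p}\|f\|^2$, by interpolation between integer orders.

For the Gaussian kernel, take $f=Pk$ with $P$ a polynomial of degree at most $j\asymp N^{1/p}$. The coefficients of $P$ are at most $C^j\|P\|$. Expanding in the basis $e_\iota$ gives $\|f\|_{\mathcal H}^2\le C^jj!\,\|f\|^2$. This proves (a).

For (b), each $u$ in the span of the first $N+2$ eigenfunctions equals $Kw$, where $w$ is linear in $u$ and $\|w\|\le C\|u\|/\lambda_{N+2}$. Take an $N$-dimensional subspace on which $\int w=\int f_0w=0$. Let $\Phi$ be the vector of an $L_2(\pi)$-orthonormal basis of it. Mercer's theorem gives $|\Phi|^2\le1/\lambda_{N+2}$. Hence $G=n^{-1}\sum_i\Phi(x_i)\Phi(x_i)^T$ satisfies $E\|G-I\|_F^2\le N/(n\lambda_{N+2})$. We work on the event $\|G-I\|_F\le1/2$.

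Put $\bar\xi=n^{-1}\sum_i\xi_i\Phi(x_i)$ and $u=\bar\xi^T\Phi$. Given the $x_i$, the quadratic form $|\bar\xi|^2$ has mean $\tau(1-\tau)\operatorname{tr}(G)/n$ and variance at most $C\|G\|_F^2/n^2$. So $|\bar\xi|^2\asymp r^2$ except with probability $C/N$. This gives the first three assertions.

Finally, apply (5) with $g=0$ and $v=\theta u$. Given the pairs $(x_i,\xi_i)$, its last term has mean at most $C\theta^2r^2$ and variance at most $C\theta^2r^2/n$. For small $\theta_0$, Chebyshev's inequality gives the last assertion. □

Write $r_n=(N_n/n)^{1/2}$. The next lemma is the release of budget described in Remark 5.

**Lemma 11** *Let the kernel be Gaussian and $p\ge5$. Suppose that (13) holds and $n$ is large. If $s\le S$, $f\in\mathcal F_n(s)$ and $\|f-f_0\|\le r_n$, then there is $f_1\in\mathcal F_n(s-n^{-0.47})$ with $\|f_1-f\|\le n^{-1/2}$.*

**Proof of Lemma 11:** Write $f=b+K\mu$ and $g=f-f_0$. Let $Q(x)=\prod_l|x-z_l|^2$, which is comparable to $q$ on $D$, and put $\Lambda=\int Q\,d|\mu|$. As in Appendix B, $\Lambda\ge ch^2\ge cn^{-0.4}$. The second part of Lemma 7 gives $B\le C\Lambda$.

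Each derivative of $g$ is bounded by a constant depending on its order. The Gagliardo–Nirenberg inequality therefore gives
$$\|g\|_{C^{2m}(D)}\le C\|g\|^{0.99}\le\Lambda n^{-0.08}.\tag{16}$$

We next bound the intercept. For $t\in[0,1]$,
$$e^{t^2/(2\sigma^2)}g(t,0,\ldots,0)=(b-b_0)e^{t^2/(2\sigma^2)}+\int e^{ty_1/\sigma^2}k(y)\,d\nu(y).$$
The $i$th Taylor coefficient of the integral is at most $C^{i+1}B/i!$ in absolute value. Hence the Taylor polynomial of degree $4j$ of the right side is bounded on $[0,1]$ by $C\|g\|_\infty+C^jB/(2j)!$. The coefficients of a polynomial of this degree are at most $C^j$ times its supremum on $[0,1]$. Reading off the coefficient of $t^{2j}$ gives
$$|b-b_0|\le C^j\big(j!\,\|g\|_\infty+B/j!\big).$$
Choose $j$ with $j!=n^{0.04+o(1)}$. Then $C^j=n^{o(1)}$, and so $|b-b_0|\le\Lambda n^{-0.04+o(1)}$.

The Gaussian kernel satisfies $y\,k(x-y)=(x+\sigma^2\nabla_x)k(x-y)$, and the components of this operator commute. Since $Q\mu_0=0$,
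$$K(Q\mu)=Q(x+\sigma^2\nabla)\{g-(b-b_0)\}.$$
The operator on the right has order $2m$. By (16) and the bound on the intercept, $\|K(Q\mu)\|\le\Lambda n^{-0.03}$.

Put $\mu_1=(1-n^{-0.47}Q/\Lambda)\mu$. The multiplier lies in $[0,1]$, so $\|\mu_1\|_1=\|\mu\|_1-n^{-0.47}$. The function $f_1=b+K\mu_1$ has the required properties. □

**Proof of Theorem 4, Gaussian kernel:** For fixed $\Delta>0$, Lemma 8(b) gives $r_0=O(h^\gamma)=o(r_n)$. The upper bound follows from (12) and Lemma 9(c), with $R=Ar_n$.

For the lower bound, use Lemma 10(a) to choose $N\asymp N_n$ with $\lambda_{N+2}\ge n^{-0.02}$. Take $u=Kw$ from Lemma 10(b) and $w'$ from Lemma 8(a). With probability tending to one, $\|w'\|_1=o(n^{-0.47})$ and $L_n(\theta_0u)\le-cr_n^2$.

Fix $\theta\in(0,1)$. Suppose that, for some $s\le S$, a minimizer $f_0+\hat g$ has $\|\hat g\|\le\theta r_n$. Apply Lemma 11 to it. The function $f_1+\theta_0Kw'/2$ is feasible, and it equals $f_0+g+\theta_0u/2$, where
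$$g=f_1-f_0+\theta_0K(w'-w)/2\in\mathcal G(2S,2\theta r_n).$$
With $U=U(2S,2\theta r_n)$, minimality and convexity give
$$-U\le L_n(\hat g)\le\tfrac12L_n(2g)+\tfrac12L_n(\theta_0u)\le C\theta^2r_n^2+U-cr_n^2.$$
By Lemma 9(c), $EU\le C\theta r_n^2+C/n$. The resulting inequality for $U$ does not involve $s$, and it has arbitrarily small probability for small $\theta$ and large $n$.

**Proof of Theorem 4, Matérn kernel:** Define
$$N(\Delta)=(\Delta\sqrt n)^{p/(\gamma+p)},\qquad r(\Delta)=\{N(\Delta)/n\}^{1/2},$$
so that $\Delta=r(\Delta)N(\Delta)^{\beta/p}$. The value $\Delta_n=n^{-1/2}N_n^{1+\gamma/p}$ solves $h^\gamma\Delta^{1-\gamma/2}=r(\Delta)$, and $r(\Delta_n)=r_n$. Comparing the two sides of this equation at $\Delta=h^2$ and at $\Delta=1$ shows that $h^2\ll\Delta_n\ll1$. Hence $\Gamma_n(\Delta_n)\asymp r_n$.

For $\Delta_n\le\Delta\le2S$ and $R\le\Delta$, Lemma 9(b) gives
$$EU(\Delta,R)\le Cr(\Delta)^2\big[\{R/r(\Delta)\}^{1-p/(2\beta)}+n^{-c}\big].\tag{17}$$
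To check the last term, note that $\Delta n^{-1/2}=r(\Delta)^2N(\Delta)^{\gamma/p}\le Cr(\Delta)^2n^{\gamma/(2\gamma+2p)}$. We therefore need $(\gamma-2)/p>\gamma/(2\gamma+2p)$, that is, $2\gamma^2+(p-4)\gamma-4p>0$. Since $\gamma\ge p/2+1$, this expression is at least $p^2-3p-2>0$.

The upper bound follows from (12), (17) and Lemma 8(b), with $\Delta=\Delta_n$ and $R=Ar_n$.

For the lower bound, put $\Delta^{(j)}=2^j\Delta_n$ and $r^{(j)}=r(\Delta^{(j)})$, for those $j\ge1$ with $\Delta^{(j)}\le S$. There are $O(\log n)$ such indices, and $r^{(j)}/r_n$ grows geometrically in $j$. Apply Lemma 10 with $N=\lceil N(\Delta^{(j)})\rceil$ to obtain $u_j=Kw_j$. Each failure probability is polynomially small in $n$, and $\|w_j\|_1\le C\Delta^{(j)}$. So there is a fixed $\theta>0$ such that, with probability tending to one,
$$\theta\|w_j\|_1\le\Delta^{(j)}/2\quad\text{and}\quad L_n(\theta u_j)\le-c(r^{(j)})^2\qquad\text{for all }j.$$

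With high probability, Lemma 8 provides measures $w_j'$ and a function $f_1\in\mathcal F_n(s_0+\Delta_n)$ with $\|f_1-f_0\|\le Ar_n/2$, for some $A\ge1$. Then $f_1+\theta Kw_j'/2$ belongs to $\mathcal F_n(s_0+\Delta^{(j)})$. It equals $f_0+g_j+\theta u_j/2$, where
$$g_j=f_1-f_0+\theta K(w_j'-w_j)/2\in\mathcal G(2\Delta^{(j)},Ar_n).$$

Suppose that $s-s_0\in[\Delta^{(j)},2\Delta^{(j)}]$ and that a minimizer has $\|\hat g\|\le r_n$. With $U_j=U(2\Delta^{(j)},Ar_n)$, we get
$$-U_j\le L_n(\hat g)\le\tfrac12L_n(2g_j)+\tfrac12L_n(\theta u_j)\le CA^2r_n^2+U_j-c(r^{(j)})^2.$$
For $j\ge j_0$ with $j_0$ large, this forces $U_j\ge c(r^{(j)})^2/4$. By (17), that event has probability at most $C(Ar_n/r^{(j)})^{1/2}+Cn^{-c}$. The sum over $j\ge j_0$ is arbitrarily small when $j_0$ and $n$ are large.

Thus $\|\hat g\|>r_n$ simultaneously for all $s\in[s_0+2^{j_0}\Delta_n,S]$. For all smaller $s$, Theorem 3 gives
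$$e(\hat f_{n,s})\ge d_{n,s_0+2^{j_0}\Delta_n}\ge cr_n^2.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 6

Since $f_0\in\tilde{\mathcal F}(s_0)$, the Gaussian upper bound follows from the argument for (12), with $r_0=0$, and Lemma 9(c).

For the lower bounds, we construct one perturbation that decreases both the RKHS norm and the training loss of every function near $f_0$. For a Matérn kernel, put $t=n^{-1/(2\beta)}$ and $N=\lceil t^{-p}\rceil$. For the Gaussian kernel, take $N\asymp(\log n/\log\log n)^p$ with $\lambda_{N+2}\ge n^{-0.02}$. Let $r=(N/n)^{1/2}$, and take $u=Kw$ from Lemma 10. Its bounds hold with probability tending to one.

The first step is to find a deterministic $w^*\in L_2(D)$ with
$$\int w^*=0,\qquad\|Kw^*\|\le Cr,\qquad-\int f_0w^*\ge cr(\|w\|+\|w^*\|).\tag{18}$$
For the Gaussian kernel, take $w^*=n^{-1/2}(\int_Df_0-f_0)$. The last condition holds because $r^2n^{0.02}=o(n^{-1/2})$.

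For a Matérn kernel, take $w^*=-rt^{-p/2}(w_t-\int_Dw_t)$ on $D$. By (14),
$$Kw^*=-rt^{-p/2}\{\eta_t+O(t^p)\},\qquad-\int f_0w^*=rt^{-p/2}\Big\{\sum_l|a_l|+O(t^p)\Big\}.$$
Also $\|w\|+\|w^*\|\le Crt^{-\beta}$ and $r\asymp t^\gamma$. This proves (18).

Fix a small $\theta>0$. Put $v=\theta K(w+w^*)$ and
$$\mathcal C=\{f-f_0:\ f\in\tilde{\mathcal F}(S),\ \|f-f_0\|\le\theta r\}.$$
Suppose that $f=b+f'$ and $f-f_0\in\mathcal C$. The reproducing property, the relations $\int w=\int f_0w=0$, and (18) give
$$\|f'+v\|_{\mathcal H}^2-\|f'\|_{\mathcal H}^2=\theta\int(2f+v)(w+w^*)\le2\theta\int f_0w^*+C\theta^2r(\|w\|+\|w^*\|)<0.$$
So $f+v$ is feasible whenever $f$ is.

The second step is to bound the change in loss uniformly over $\mathcal C$. Take a $\theta r$-net of $\mathcal C$ in the supremum norm, contained in $\mathcal C$. We claim that it can be chosen with at most $e^H$ elements, where $H\to\infty$ and
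$$H\Big(\sup_{g\in\mathcal C}\|g\|_\infty^2+\|v\|_\infty\Big)=o(N).\tag{19}$$

For the Gaussian kernel, the proof of Lemma 9(c) gives $H=CN\log n$. Both supremum norms are $O(n^{-0.4})$, by interpolation for $g$ and by $\|v\|_\infty\le\|w+w^*\|$ for $v$.

For a Matérn kernel, a bounded subset of $H^{\beta/2}(D)$ has supremum norm entropy $O(\epsilon^{-2p/\beta})$ at scale $\epsilon$ (Edmunds and Triebel, 1996). So we can take $H\asymp r^{-2p/\beta}\asymp n^{p\gamma/\beta^2}$. This is $o(\sqrt n)$, because $\beta^2-2p\gamma=(\beta-p)^2>0$. Now use the interpolation inequality
$$\|\varphi\|_\infty\le C\|\varphi\|^{1-p/\beta}\|\varphi\|_{\mathcal H}^{p/\beta},$$
together with $\|v\|_{\mathcal H}^2\le\|v\|\|w+w^*\|\le Cr^2t^{-\beta}$. It gives $\|g\|_\infty^2\le Cr^2H$ and $\|v\|_\infty\le CN/\sqrt n$. This proves (19).

Since $n^{-1}\sum_i\xi_iKw^*(x_i)=O_P(r/\sqrt n)$, Lemma 10 and Markov's inequality give, with high probability,
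$$\frac1n\sum_i\xi_iv(x_i)\ge c\theta r^2,\qquad\|v\|_n\le A\theta r,$$
where $c$ and $A\ge1$ do not depend on $\theta$.

A sum of independent variables in $[0,T]$ exceeds twice its mean plus $2TH$ with probability at most $e^{-2H}$. Apply this first to $\sum_ig(x_i)^2$. By (19) and a union bound, $\|g\|_n\le C\theta r$ for all $g$ in the net, with probability tending to one. Apply it next, conditionally on the pairs $(x_i,\xi_i)$, to
$$\sum_i|v(x_i)|\,1\{|\varepsilon_i|\le|g(x_i)|+\theta r+|v(x_i)|\}.$$
With probability tending to one, this sum is at most $CA^2\theta^2N+o(N)$ throughout the net. By (5), every $g\in\mathcal C$ then satisfies
$$L_n(g+v)-L_n(g)\le\{-c\theta+CA^2\theta^2+o(1)\}r^2.$$
This is negative for small $\theta$ and large $n$. Hence, for every $s\le S$, no minimizer lies within $\theta r$ of $f_0$. The lower bounds follow from (4). ■
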